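# Polynomial Rates and a Sharp Order Threshold for Progressive Tail Reconstruction of the Empirical Null

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TRAIL procedure of Kim, Kim and Park estimates the pooled null of dependent test statistics by fitting a Gaussian–Hermite density of order $k$ while progressively replacing the upper tail with simulated values. It is known to be consistent when $k^3=o(\log\log n)$, with an error bound no better than $(\log\log n)^{-1/6}$. We prove a finite-sample tracking inequality whose constant is polynomial in $k$ and in the regularization parameters. For the original constraint set, it gives a faster rate and allows orders up to a multiple of $\sqrt{\log n}$. With a ridge constraint and a higher positivity floor, the same algorithm is consistent for every diverging $k=o(\log^2n)$ and converges at a polynomial rate when $k\asymp\log n$. The range is sharp: at $k\sim\kappa\log^2n$, for any $\kappa>0$, the reconstruction can absorb the signals into the null. The upper bounds cover replications and data-driven shift–order selection, and they give false discovery control when the rejection threshold tends to zero.

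## 1 Introduction

The histogram of many correlated null statistics can be far from their common $N(0,1)$ margin (Efron, 2007; Schwartzman, 2010). Under a Gaussian factor model it concentrates around a Gaussian mixture that depends on the realized factor (Azriel and Schwartzman, 2015). Right-sided tests need the upper tail of this mixture. The signals lie in that tail, so it has to be extrapolated from the rest of the sample.

Kim, Kim and Park (2026), hereafter KKP, introduced TRAIL for this purpose. Their main result, Theorem 2, proves consistency for Hermite orders $k\to\infty$ with $k^3=o(\log\log n)$. The error bound contains the term $(1+\log k)/\sqrt k$. The restriction on $k$ comes from the analysis of the iteration, which loses a factor $\exp\{\exp(Ck^3)\}$. KKP leave replications, shift–order selection and vanishing rejection thresholds as open problems. We know of no other analysis of the procedure.

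We remove the doubly exponential loss. Under conditions implied by those of KKP, we obtain the following.

- For their estimator, unchanged, the error is $O(k^{-1}\log k)$ for orders up to a multiple of $\sqrt{\log n}$.
- With different constraints on the coefficients, the algorithm is consistent for all diverging $k=o(\log^2 n)$, and its error is $n^{-\gamma}$ for some $\gamma>0$ when $k\asymp\log n$.
- The condition $k=o(\log^2n)$ cannot be relaxed to $k\le\kappa\log^2n$, whatever the initializer.
- The upper bounds hold with replications and under any rule for selecting among admissible shifts and orders. The polynomial rate lets the Benjamini–Hochberg (1995) procedure, or BH, recover its oracle under sparse signals.

The proof starts from the Kullback–Leibler telescoping argument for EM (Csiszár and Tusnády, 1984; see also Kunstner et al., 2021). We also use the device of comparing with an earlier iterate (Shamir and Zhang, 2013). These arguments concern a fixed objective. In TRAIL, retained values enter every later objective, with a weight that depends on the current fit. Our main task is to show that this feedback does not amplify errors.

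The passage from the center to the tail uses the three-circles method of stable analytic continuation (see Demanet and Townsend, 2019; Batenkov et al., 2019; Trefethen, 2020). Daskalakis et al. (2021) extrapolate truncated densities with a different estimator. The center normalization and Lemmas S3–S4 are adapted from KKP. The comparison with oracles at nearby levels follows Roquain and Verzelen (2022).

Section 2 gives the model and Section 3 the algorithm. Section 4 states the results, and Section 5 discusses their limits. The conditions and all proofs are in the supplementary note.

## 2 Model Setup

### 2.1 Pooled conditional null

We observe $Z_1,\ldots,Z_n$, of which $n_0$ belong to the null set $\mathcal H_0$. For $i\in\mathcal H_0$,
$$Z_i=\ell_i^{\mathsf T}U+\varepsilon_i,\qquad U\sim N_d(0,I_d),\qquad(\varepsilon_i)\sim N(0,\Sigma_n),$$
where the residuals are independent of $U$ and $\sigma_i^2=(\Sigma_n)_{ii}=1-\|\ell_i\|^2$. The loadings are deterministic and may change with $n$. The target is the density
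$$\bar f(z)=\frac1{n_0}\sum_{i\in\mathcal H_0}\frac1{\sigma_i}\phi\Big(\frac{z-\ell_i^{\mathsf T}U}{\sigma_i}\Big),$$
whose CDF is $\bar F$.

For a density $f$, write $F_f$ for its CDF and $S_f=1-F_f$. Let $\mathcal C_bf$ and $\mathcal T_af$ be its normalized restrictions to $(-\infty,b]$ and $(a,\infty)$. The supremum distance between the CDFs of two laws is denoted by $\|\cdot\|_K$.

### 2.2 Gaussian–Hermite families

Let $\psi_j$ be the orthonormal Hermite polynomials in $L^2(\phi)$. For even $k\ge2$, $0<\delta<1$ and $V\ge1$, define
$$\mathcal F_k(\delta,V)=\Big\{\phi R:\ R=1+\sum_{j=1}^kw_j\psi_j\ge\delta\text{ on }\mathbb R,\quad \int R^2\phi=1+\sum_{j=1}^kw_j^2\le V\Big\}.$$
The family used by KKP is
$$\mathcal F_k^{\rm KKP}=\Big\{f\in\mathcal F_k(e^{-k^2},\infty):\ \int z^2f(z)\,dz\le1+\log k\Big\}.$$
Both families are compact and convex. By Lemma S1(a), $\mathcal F_k^{\rm KKP}\subset\mathcal F_k(e^{-k^2},e^{k^2})$.

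## 3 Reconstruction Algorithm

### 3.1 Progressive tail reconstruction

We use the algorithm and retention schedule of KKP. Fix $q,\eta\in(0,1)$, a family $\mathcal F$, a number of stages $T\ge2$, and a number of replications $1\le M\le n$. Let $P_n$ be the empirical law of the $N=\lfloor qn\rfloor$ smallest statistics, called the center. Put $b=Z_{(N)}$ and $\tau=n-N$. The batch sizes and retention counts are
$$m_t=\tau-\Big\lfloor\frac{(1-\eta)\tau(t-1)}{T-1}\Big\rfloor\quad(1\le t\le T),\qquad M_t=m_t-m_{t+1}\quad(t<T).$$

Start from $a_0=b$ and any $f_0\in\mathcal F$, which may depend on the data. Stage $t$ has three steps.

1. Draw $M$ independent batches, each of $m_t$ independent values from $\mathcal T_{a_{t-1}}f_{t-1}$. Let $\widehat G_{t,m}$ be the empirical law of batch $m$ together with all previously retained values. It has $\tau$ points.
2. With $c_{t-1}=F_{f_{t-1}}(b)$, set
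$$\widehat\mu_{t,m}=c_{t-1}P_n+(1-c_{t-1})\widehat G_{t,m},\qquad f_{t,m}\in\arg\max_{f\in\mathcal F}\int\log f\,d\widehat\mu_{t,m},\qquad f_t=\frac1M\sum_mf_{t,m}.$$
3. If $t<T$, average the order statistics of equal rank across the batches. Retain the $M_t$ smallest averages, and let $a_t$ be the next one.

The output is $f_T$.

### 3.2 Shift–order selection

For a shift $c\ge0$, run the algorithm at order $k$ on $Z_1+c,\ldots,Z_n+c$ and set $\widehat f_{c,k}(z)=f_T(z+c)$. A *selected estimate* $\widehat f$ is a member of $\{\widehat f_{c,k}:c\in\mathscr C,\ k\in\mathscr K_n\}$ chosen by any measurable rule. Here $\mathscr C$ is a fixed finite set and $\mathscr K_n$ is a finite set of even orders. The TRAIL_BIC estimate of KKP is an example.

## 4 Theoretical Results

### 4.1 Behavior of progressive reconstruction

The first result is conditional on the observations and does not use the factor model.

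**Theorem 1 (Finite-sample tracking).** *There is an absolute constant $C_0\ge1$ with the following property. Let $\mathcal F$ be a nonempty closed convex subset of $\mathcal F_k(\delta,V)$. Let $B\ge1$ and $|b|\le B$. Let $v$ be a density on $(-\infty,b]$ with $v\ge1/B$ on $[b-1,b]$ and $\int v^2/\phi\le B$. Put*
$$\Lambda=\max\{k,V,1/\delta,\log n\},\qquad\varepsilon=\|P_n-v\|_K+\frac1T+\sqrt{\frac{T\log n}n}.$$
*If $n$ exceeds a threshold depending only on $(q,\eta,B)$, then with probability at least $1-n^{-2}$ over the simulation,*
$$\mathrm{KL}(v\,\|\,\mathcal C_bf_T)\le\min_{f\in\mathcal F}\mathrm{KL}(v\,\|\,\mathcal C_bf)+\Lambda^{C_0}\sqrt\varepsilon .$$

*Proof.* See Section S3. ∎

The theorem controls the value of the conditional likelihood. It therefore does not need the smallest eigenvalue of the information matrix of the center, on which the argument of KKP depends.

### 4.2 Pooled-null consistency

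Conditions S1–S4 require $\sigma_i\ge\sigma_*>0$, residual dependence of order $n^{-\rho_{\rm dep}}$, center contamination of order $n^{-\zeta}$, and $T=\lfloor n^\upsilon\rfloor$ with $0<\upsilon<1$. Set
$$\rho=\tfrac12\min\{\rho_{\rm dep}/3,\ \zeta,\ \upsilon,\ (1-\upsilon)/2\},\qquad\omega=\rho/(4C_0).$$
"With high probability" means with conditional probability given $U$ tending to one, for almost every $U$. By bounded convergence, the unconditional probability then also tends to one. Constants $C_U$ depend on $U$ and the fixed settings.

**Theorem 2 (Rates for the pooled null).** *Assume Conditions S1–S4 and $\min\mathscr K_n\to\infty$. In each case below, with high probability the bound holds simultaneously for all $(c,k)\in\mathscr C\times\mathscr K_n$.*

*(i) Let the refits use $\mathcal F_k(\delta_n,V_n)$, where $\delta_n\to0$ and $V_n\to\infty$. If $\max\mathscr K_n$, $V_n$ and $1/\delta_n$ are at most $n^\omega$, then, for an absolute constant $C_1$,*
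$$\|\widehat f_{c,k}-\bar f\|_1\le C_U\sqrt{V_n}\,\exp\Big[-\frac{\sigma_*^4}{C_1}\min\Big\{k,\frac{\log^2(1/\delta_n)}k\Big\}\Big].$$

*(ii) Let the refits use $\mathcal F^{\rm KKP}_k$. If $\max\mathscr K_n\le\sqrt{\omega\log n}$, then*
$$\|\widehat f_{c,k}-\bar f\|_1\le C_U\frac{1+\log k}k .$$

*Proof.* See Section S4. ∎

Part (ii) with $M=1$ and $\mathscr C=\{0\}$ contains the moving-target consistency theorem of KKP. Part (i) has two consequences.

**Corollary 1 (Order range and polynomial rate).** *Assume Conditions S1–S4 and refit over $\mathcal F_k(\delta_n,V_n)$.*

*(a) Let $k_n\to\infty$ and $k_n=o(\log^2n)$. Take $\log(1/\delta_n)=k_n^{1/4}\sqrt{\log n}$ and $V_n=\min\{k_n,\log n/\sqrt{k_n}\}$. Then $\|\widehat f_{c,k_n}-\bar f\|_1\to0$ in probability.*

*(b) Let $\mathscr K_n\subset[\kappa_1\log n,\kappa_2\log n]$ for constants $0<\kappa_1<\kappa_2$. Take $V_n=\log n$ and $\delta_n=n^{-\omega'}$ with $0<\omega'\le\omega$. There is a constant $\gamma\in(0,\rho]$, not depending on $U$, such that with high probability every selected estimate satisfies $\|\widehat f-\bar f\|_1\le n^{-\gamma}$.*

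*Proof.* The minimum in Theorem 2(i) equals $V_n$ in case (a). In case (b) it is at least $\min\{\kappa_1,\omega'^2/\kappa_2\}\log n$. ∎

The tuning in (a) involves no unknown quantity. The next result shows that its range of orders is sharp. Let $\rho_0=\frac12\min\{\upsilon,(1-\upsilon)/2\}$ and $\omega_0=\rho_0/(4C_0)$, so that $\omega\le\omega_0$ in every model.

**Theorem 3 (Failure at order $\log^2n$).** *Use the settings of Condition S4, and fix $\kappa>0$ and $\pi_0\in(q,1)$. Let $k_n\ge\kappa\log^2n$ be even, with $k_n=n^{o(1)}$. There is a model with independent statistics and $N(0,1)$ nulls that satisfies Conditions S1–S3 and has the following property. Suppose the refits use $\mathcal F_{k_n}(\delta_n,V_n)$ with*
$$\delta_n\to0,\qquad V_n\log n/\sqrt{k_n}\to\infty,\qquad\max\{V_n,1/\delta_n\}\le n^{\omega_0}.$$
*Then, for every choice of initializers, with probability tending to one,*
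$$\|F_{f_T}-\bar F\|_\infty\ge q(1-\pi_0)/2 .$$

*Proof.* See Section S5. ∎

When $k_n\sim\kappa\log^2n$, this covers every pair $(\delta_n,V_n)$ allowed in Theorem 2(i). In the example only a polynomially small fraction of the signals enters the center. From that trace, the algorithm reconstructs the whole signal peak and assigns it to the null.

### 4.3 Pooled-oracle multiple testing

Let $\mathcal R^o(\alpha)$ be the BH rejection set at level $\alpha\in(0,1)$ for the oracle values $1-\bar F(Z_i)$. Let $\widehat{\mathcal R}$ be the level-$\alpha$ BH set for $\widehat p_i=S_{\widehat f}(Z_i)+\iota$, where $\iota\ge0$ is an optional margin. Its false discovery proportion is $\mathrm{FDP}=|\widehat{\mathcal R}\cap\mathcal H_0|/(|\widehat{\mathcal R}|\vee1)$.

**Theorem 4 (Oracle recovery at vanishing thresholds).** *In the setting of Corollary 1(b), let $\iota\in\{0,n^{-\gamma}\}$, $0<\beta<\gamma$ and $\theta_n=2n^{\beta-\gamma}$. The following hold with high probability.*

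*(a) If $|\mathcal R^o(\alpha-\theta_n)|\ge n^{1-\beta}$, then*
$$\mathcal R^o(\alpha-\theta_n)\subset\widehat{\mathcal R}\subset\mathcal R^o(\alpha+\theta_n),\qquad|\mathrm{FDP}-\alpha n_0/n|\le\theta_n .$$

*(b) If $\iota=n^{-\gamma}$, then $\mathrm{FDP}\le\alpha n_0/n$, however few rejections the oracle makes.*

*Proof.* See Section S6. ∎

The signal-copula and crossing conditions of KKP are not needed. For example, suppose $n-n_0\asymp n^{1-\beta'}$ with $0<\beta'<\beta$, and a fixed fraction of the signals exceeds $\sqrt{2\beta\log n}$. Condition S3 then holds automatically. Since $\bar f\le C_U\phi$, these signals have oracle values at most $C_Un^{-\beta}$, so the premise of (a) holds for large $n$. The BH threshold is of order $n^{-\beta'}$.

## 5 Discussion

With suitable regularization, progressive reconstruction supports Hermite orders up to, but not including, the scale $\log^2n$. Logarithmic orders give a polynomial rate.

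Several limits remain. The exponent $\gamma$ from our proof is small, and we do not claim that it is optimal. The polynomial rate is proved for the ridge family only, and its floor requires a lower bound on $\rho$. The analysis does not cover a zero floor. Finally, we show that selection is harmless among admissible candidates, but not that the BIC-type score avoids inadmissible ones.

---

# Supplementary Note

## S1 Reconstruction in proof notation

This section, Section S3 and Lemmas S5–S7 use the setting of Theorem 1.

Write $x\lesssim y$ if $x\le\Lambda^Cy$ for an absolute constant $C$. The symbols $A,A_1,A_2,\ldots$ denote absolute positive powers of $\Lambda$. The notation $O(\cdot)$ hides constants depending on $(q,\eta,B)$. Since $\Lambda\ge\log n$, such constants are at most $\Lambda$ for large $n$. We often use
$$\Psi(x)=x-1-\log x,\qquad(\sqrt x-1)^2\le\Psi(x)\le(x-1)^2/x .$$

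**Regret.** Let $p_*$ minimize $\mathrm{KL}(v\|\mathcal C_bf)$ over the compact set $\mathcal F$, and put
$$r(f)=\mathrm{KL}(v\|\mathcal C_bf)-\mathrm{KL}(v\|\mathcal C_bp_*).$$
Jensen's inequality gives $0\le r\le\log(B/\delta)\le\Lambda^2$. By enlarging $C_0$, we may therefore assume
$$\varepsilon\le\Lambda^{-C_2}\tag{1}$$
for an absolute constant $C_2$ as large as needed. Then $1/T\le\varepsilon$, $T/n\le\varepsilon$ and $\log T\le\Lambda$.

**Coordinates.** For $f\in\mathcal F$, put
$$c_f=F_f(b),\qquad s_f=(1-c_f)/c_f,\qquad u_f=f/c_f,\qquad h_f=f/S_f .$$
The subscripts $t$ and $*$ refer to $f_t$ and $p_*$. A convex combination of functions $u_f$ is a multiple of a member of $\mathcal F$ and has mass one on $(-\infty,b]$. Hence $\{u_f:f\in\mathcal F\}$ is convex, and $r$ is a convex function of $u_f$.

**Envelopes.** Let $\bar a=4\sqrt{\log\Lambda}$ and $I=[b-1,\bar a+1]$. On $I$ we have $\phi\gtrsim1$ and $1-\Phi\gtrsim1$. The floor and Lemma S1(a) give, uniformly on $I$ and over $\mathcal F$,
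$$f,\ 1/f,\ 1/S_f,\ h_f,\ 1/h_f,\ |h_f'|,\ 1/c_f,\ s_f,\ 1/s_f\ \lesssim1.\tag{2}$$
For $f,\tilde f,p\in\mathcal F$, Cauchy–Schwarz gives
$$\int\frac{f\tilde f}p\le\frac V\delta,\qquad\int\frac{vf}p\le\frac{\sqrt{BV}}\delta,\qquad S_f(x)\le\sqrt{V\{1-\Phi(x)\}}.\tag{3}$$
Call stage $t$ *interior* if $a_{t-1}\le\bar a+1/2$.

**Idealized pseudo-tail.** Let $g_t$ be the density on $(b,\infty)$ whose hazard is $h_i$ on the block $(a_i,a_{i+1}]$ for $0\le i\le t-2$, and $h_{t-1}$ above $a_{t-1}$. Let $\lambda_t$ be its mass above $a_{t-1}$. Then $g_t$ equals $g:=g_T$ on $(b,a_{t-1}]$, and equals $\lambda_t\mathcal T_{a_{t-1}}f_{t-1}$ above $a_{t-1}$. Set
$$\mu_t=c_{t-1}v+(1-c_{t-1})g_t .$$

With $a=a_{t-1}$, the discrepancy between $f$ and the retained blocks is
$$\Delta_t(f)=\int_b^ag\log\frac g{\mathcal T_bf}+\lambda_t\log\frac{\lambda_t}{S_f(a)/S_f(b)}=\sum_{i=0}^{t-2}\int_{a_i}^{a_{i+1}}g\,\Psi(h_f/h_i).\tag{4}$$
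The first expression is the KL divergence between $g$ and $\mathcal T_bf$, both censored at $a$. Differentiating in the censoring point gives the second. Thus $\Delta_t(f)$ is nonnegative and nondecreasing in $t$.

Writing $\mathrm{kl}$ for the Bernoulli divergence, define the potential
$$D_t(p,f)=(1+s_p)\,\mathrm{kl}(c_p,c_f)+s_p\lambda_t\,\mathrm{KL}(\mathcal T_{a_{t-1}}p\,\|\,\mathcal T_{a_{t-1}}f)\ \ge0 .$$

## S2 Conditions

**Condition S1 (Null model).** The model of Section 2.1 holds with fixed $d$, $\sigma_i\ge\sigma_*>0$ and $n_0/n\to\pi_0\in(q,1]$.

**Condition S2 (Residual dependence).** $\|\Sigma_n\|_F/n_0=O(n^{-\rho_{\rm dep}})$ for some $\rho_{\rm dep}>0$.

**Condition S3 (Center contamination).** For some $\zeta>0$ and almost every $U$, the number of nonnull statistics in the center is $O_{\mathbb P(\cdot\mid U)}(n^{1-\zeta})$.

**Condition S4 (Operations).** The algorithm uses fixed $q$ and $\eta$, $T=\lfloor n^\upsilon\rfloor$ with $0<\upsilon<1$, and $1\le M\le n$. The maximizers are exact and measurable, and the simulation randomness is independent of the data and $U$.

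The assumptions of Theorem 2 of KKP imply these. They additionally require $\pi_0<1$, $\upsilon<1/2$, $M=1$, a fixed initializer, and a logarithmically weighted form of Condition S3.

## S3 Proof of Theorem 1

The lemmas are stated in Section S7. Work on the event of Lemma S5, and take $t_0$ and $\Delta^\circ$ from Lemma S7. For $t\ge t_0$, define
$$e_t=r(f_t)+s_t\{\Delta_t(f_t)-\Delta^\circ\}.$$
Both terms are nonnegative by (4), and $e_{t_0}\lesssim\sqrt\varepsilon$. It suffices to show that $e_T\lesssim\sqrt\varepsilon$.

**Step 1: a window inequality.** Suppose $t_0\le j<T$ and $e_j\le\varepsilon^{1/4}$. Then $\Delta_j(f_j)\le1$. Data processing in (4) gives
$$\lambda_j\log\{S_{f_j}(b)/S_{f_j}(a_{j-1})\}\le1+\log2 .$$
Since $\lambda_j\ge\eta/2$, it follows that
$$S_{f_j}(a_{j-1})\ge e^{-4/\eta}\delta\{1-\Phi(B)\}\ge\Lambda^{-2}.$$
By (3), $S_{f_j}(\bar a)\le\Lambda^{-7/2}$. Hence $a_{j-1}\le\bar a$.

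Let $w=\min\{\lfloor j/A_1\rfloor,T-j\}$, with $A_1$ to be chosen. Since $j\ge\varepsilon^{-2/3}$, (1) gives $w\ge1$. For large $A_1$, Lemma S5(b) shows that all stages up to $j+w$ are interior, and that any two of their blocks have total length at most $k^{-2}$.

Put $p=f_j$, and write $d_t=d_t(p)$ as in Lemma S6. For $j<i\le j+w-2$, the block $(a_i,a_{i+1}]$ lies in $[b,a_{i-1}+k^{-2}]$. Its contribution to (4) at $p$ is therefore $\lesssim d_i^2/T$. The blocks $i=j-1$ and $i=j$ contribute $\lesssim1/T$. Thus
$$s_j\sum_{t=j+1}^{j+w}\{\Delta_t(p)-\Delta_j(p)\}\lesssim\frac wT\Big(1+\sum_{t=j+1}^{j+w}d_t^2\Big).$$
Choose $A_1$ so large that the coefficient of $\sum d_t^2$ in this bound is at most $j/(2AT)$, where $A$ is from Lemma S6.

Now sum Lemma S6 over $j<t\le j+w$. The potentials telescope by Lemma S5(b), and $D_{j+1}(p,f_j)=0$. We obtain
$$\frac1w\sum_{t=j+1}^{j+w}x_t\le e_j+A_2\sqrt\varepsilon,\qquad x_t:=r(f_t)+s_j\{\Delta_t(f_t)-\Delta^\circ\}+\frac j{2AT}d_t^2.\tag{5}$$

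The quantity $x_t$ uses the weight $s_j$, whereas $e_t$ uses $s_t$. Since $|s_t-s_j|\le d_t$ and $\Delta_t(f_t)-\Delta^\circ\le x_t/s_j$, we have, after enlarging $A_2$,
$$e_t\le x_t+\frac{d_tx_t}{s_j}-\frac j{2AT}d_t^2\le x_t+A_2\frac Tj\,x_t^2.\tag{6}$$
The change of weight thus costs only a quadratic term.

**Step 2: a slowly rising barrier.** Let $A_3=64A_1A_2$. For a level $y>0$, define $y_{t_0}=y$ and
$$y_{t+1}-y_t=A_3\Big(\sqrt\varepsilon+\frac{Ty^2}t\Big)\Big(\frac1t+\frac1{T-t}\Big),\qquad t_0\le t<T .$$
Using $T/\{t(T-t)\}=1/t+1/(T-t)$ and $\log T\le\Lambda$, we get
$$y_T-y\le A_4(\sqrt\varepsilon+y^2T/t_0),$$
where $A_4$ does not depend on $y$. Choose $y=A_5\sqrt\varepsilon$ with $A_5\ge2A_4$ and $y\ge e_{t_0}$. Since $T/t_0\le\varepsilon^{-1/3}$, (1) gives $A_4yT/t_0\le A_4A_5\varepsilon^{1/6}\le1/2$. Hence $y_t\le2y\le\varepsilon^{1/4}$ for all $t$.

Call $t$ *good* if $e_t\le y_t$. The time $t_0$ is good. Let $j<T$ be good, take $w$ from Step 1, and put
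$$E=A_2\sqrt\varepsilon+4A_2Ty^2/j .$$
We have $j+w\le2j$ and $1/w\le2A_1/j+1/(T-j)$. So $y_{t+1}-y_t\ge2E/w$ for $j\le t<j+w$, and therefore
$$\frac1w\sum_{t=j+1}^{j+w}y_t>y_j+E.\tag{7}$$

Suppose that no time in $(j,j+w]$ is good. Then $x_t\ge y_t-4A_2Ty^2/j$ throughout the window. This follows from (6) if $x_t\le2y$, and from $y_t\le2y$ otherwise. By (5), the left side of (7) is then at most $y_j+E$, a contradiction.

Every good time before $T$ is thus followed by a later good time. Hence $T$ is good, and $r(f_T)\le e_T\le2A_5\sqrt\varepsilon$. ∎

## S4 Proof of Theorem 2

Fix $U$. For each candidate work on the shifted scale, so that $\bar f$ and $b$ denote the shifted null and cutoff. In case (ii), put $\delta=e^{-k^2}$ and $V=e^{k^2}$. In both cases $\Lambda\le n^\omega$ for large $n$. Let $L=\min\{k,\log(1/\delta)\}$, which tends to infinity uniformly over the candidates.

**Fit on the center.** By Lemma S4, with high probability Theorem 1 applies to every candidate, with $v=\mathcal C_b\bar f$, a common $B=B(U)$, and $\varepsilon\le n^{-\rho}$. Its remainder satisfies
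$$\Lambda^{C_0}\sqrt\varepsilon\le n^{-\rho/4}\le\delta\le e^{-L}.$$
There are at most $|\mathscr C|n$ candidates, so a union bound makes the conclusion simultaneous.

The density $f^\circ$ of Lemma S3 belongs to the fitting family for large $n$. The KL chain rule gives $\mathrm{KL}(v\|\mathcal C_bf^\circ)\le\mathrm{KL}(\bar f\|f^\circ)/\bar F(b)$. Hence both $\mathrm{KL}(v\|\mathcal C_bf^\circ)$ and $\mathrm{KL}(v\|\mathcal C_bf_T)$ are at most $C_ULe^{-\sigma_*^2L/20}$. By Pinsker's inequality, for large $n$,
$$\|\mathcal C_bf_T-\mathcal C_bf^\circ\|_1\le e^{-\sigma_*^2L/50}.$$

**Continuation.** We have $F_{f^\circ}(b)\ge q/2$ for large $n$. Apply Lemma S1(c) with
$$W=\frac{\sigma_*^2L}{3200\sqrt k}\le\frac{\sqrt k}{14},\qquad\vartheta=\frac{F_{f_T}(b)}{F_{f^\circ}(b)} .$$
Both densities have mass one, so $|1-\vartheta|\le\|f_T-\vartheta f^\circ\|_1$. Therefore
$$\|f_T-f^\circ\|_1\le2\|f_T-\vartheta f^\circ\|_1\le C_U\Big\{e^{-\sigma_*^2L/400}+\sup_{f\in\mathcal F}S_f(W-B)\Big\}.$$
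By Lemma S3, the same bound holds for $\|f_T-\bar f\|_1$.

In case (i), (3) bounds the supremum by $C_U\sqrt Ve^{-W^2/8}$. Since $L^2/k\le L$, the claim follows with $C_1=8\cdot3200^2$.

In case (ii), $L=k$ and $W$ is a fixed multiple of $\sqrt k$. Markov's inequality bounds the supremum by $C_U(1+\log k)/k$. ∎

## S5 Proof of Theorem 3

**Construction.** Write $k=k_n$ and fix $0<\theta<\min\{\sqrt\kappa,\rho_0/1280\}$. Put
$$b_0=\Phi^{-1}(q/\pi_0),\qquad w=\frac{\theta\log n}{\sqrt k},\qquad\varsigma^2=\frac{\theta\log n}k .$$
For large $n$, both $w$ and $\varsigma$ are at most one and of size $n^{-o(1)}$. With $Z\sim N(0,1)$, let
$$G(x)=\mathbb P\{b_0+2w\le x+\varsigma Z\le b_0+3w\}.$$
Then $0\le G\le1$ and $\int G\,dx=w$. Since $w/\varsigma=\sqrt{\theta\log n}$, we have $G\ge1/3$ on $[b_0+2w,b_0+3w]$ for large $n$, and $G\le n^{-\theta/2}$ outside $(b_0+w,b_0+4w)$.

Lemma S2 gives a polynomial $Q$ of degree at most $k/2$ with $|Q-G|\le n^{-\theta/20+o(1)}e^{x^2/16}$. Hence $\int Q^2\phi\asymp w$ and $\int Q^4\phi=O(w)$. The density $f_{\rm sig}=Q^2\phi/\int Q^2\phi$ therefore satisfies
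$$\int f_{\rm sig}^2/\phi=O(1/w),\qquad f_{\rm sig}(x)\le n^{-\theta/11}e^{x^2/8}\phi(x)\quad\text{for }x\notin(b_0+w,b_0+4w).\tag{8}$$

Take $n_0=\lfloor\pi_0n\rfloor$ nulls from $\phi$ and the other statistics from $f_{\rm sig}$, all independent. Conditions S1 and S2 hold with zero loadings. By (8) and the assumptions on $(\delta_n,V_n)$, the whole mixture
$$p=(n_0/n)\phi+(1-n_0/n)f_{\rm sig}$$
belongs to $\mathcal F_k(\delta_n,V_n)$ for large $n$.

The empirical CDF of the sample is within $O_{\mathbb P}(n^{-1/2})$ of $F_p$. By (8), $F_p(b_0\pm w)=\pi_0\Phi(b_0\pm w)+o(w)$. So $|b-b_0|\le w$ with probability tending to one, and $F_p(b)=q+O_{\mathbb P}(n^{-1/2})$. The expected number of signals below $b_0+w$ is $O(n^{1-\theta/11})$, which verifies Condition S3.

**The algorithm fits the mixture.** By (8), Theorem 1 applies with $v=\mathcal C_bp$, a fixed $B$, and $\varepsilon\le n^{-\rho_0}$. The minimum in that theorem is zero. Pinsker's inequality gives $\|\mathcal C_bf_T-\mathcal C_bp\|_1\le\sqrt2\,n^{-\rho_0/8}$.

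Put $b'=b+5w\ge b_0+4w$ and $\vartheta=F_{f_T}(b)/F_p(b)$. Lemma S1(c) yields
$$\sup_{x\le b'}|F_{f_T}(x)-\vartheta F_p(x)|=O(n^{-\rho_0/32+40\theta})=o(1).$$
With $z=\vartheta\pi_0-1$, (8) now gives
$$F_{f_T}(b)-\Phi(b)=\frac{zq}{\pi_0}+o_{\mathbb P}(1),$$
$$F_{f_T}(b')-\Phi(b')=z\Phi(b')+(1+z)\frac{1-\pi_0}{\pi_0}+o_{\mathbb P}(1)\ge\frac{1-\pi_0-|z|}{\pi_0}+o_{\mathbb P}(1).$$
Use the first line if $|z|\ge(1-\pi_0)/2$, and the second otherwise. In either case the error is at least $q(1-\pi_0)/(2\pi_0)-o_{\mathbb P}(1)$. Since $\pi_0<1$, the claim follows. ∎

## S6 Proof of Theorem 4

Let $\mathbb F_0$ be the empirical CDF of the nulls. By Corollary 1(b) and Lemma S4, with high probability both $F_{\widehat f}$ and $\mathbb F_0$ are uniformly within $n^{-\gamma}/2$ of $\bar F$. Work on this event.

The fitted and oracle values differ by at most $2n^{-\gamma}$, which is at most $\theta_nj/n$ at every rank $j\ge n^{1-\beta}$. Under the premise of (a), take first $j=|\mathcal R^o(\alpha-\theta_n)|$ and then $j=|\widehat{\mathcal R}|$ in the BH rule. This gives
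$$|\mathcal R^o(\alpha-\theta_n)|\le|\widehat{\mathcal R}|\le|\mathcal R^o(\alpha+\theta_n)| .$$
All three sets have the form $\{i:Z_i\ge z\}$, so they are nested.

If $\widehat{\mathcal R}$ is nonempty, it equals $\{i:Z_i\ge z\}$, where $S_{\widehat f}(z)=\alpha|\widehat{\mathcal R}|/n-\iota$. It contains $n_0\{1-\mathbb F_0(z-)\}$ nulls. Therefore
$$\Big|\frac{|\widehat{\mathcal R}\cap\mathcal H_0|}{n_0}-\frac{\alpha|\widehat{\mathcal R}|}n+\iota\Big|\le n^{-\gamma}.$$
Multiplying by $n_0/|\widehat{\mathcal R}|$ proves both FDP bounds. ∎

## S7 Technical lemmas

**Lemma S1 (Polynomial inequalities).** *Let $k\ge2$ be even. Let $f$ and $p$ be densities of the form $\phi R$ with $\deg R\le k$. Below, $C$ is an absolute constant.*

*(a) For $|y|\le\sqrt k/2$, $|f(x+iy)|\le C\sqrt k\,e^{2\sqrt k|y|}$. Moreover, $\|f'\|_\infty\le Ck$ and $\int f^2/\phi\le3\cdot4^k\le e^{k^2}$.*

*(b) If $\deg P\le k$ and $x_2-x_1\ge1$, then $\sup_{[x_1,x_2+k^{-2}]}P^2\le Ck^2\int_{x_1}^{x_2}P^2$.*

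*(c) Suppose $F_p(b)\ge1/B$ and $\|\mathcal C_bf-\mathcal C_bp\|_1\le\epsilon\le1$. With $\vartheta=F_f(b)/F_p(b)$ and $0<W\le\sqrt k/14$,*
$$\int_{-\infty}^{b+W}|f-\vartheta p|\le CB\,\epsilon^{1/4}e^{8\sqrt kW}.$$

**Lemma S2 (Weighted approximation).** *Let $G(x)=\mathbb E\,h(x+\varsigma Z)$, where $Z\sim N(0,1)$, $0<\varsigma\le1$ and $|h(x)|\le e^{\lambda|x|}$. For even $k$ there is a polynomial $Q$ of degree at most $k/2$ such that*
$$|Q(x)-G(x)|\le C_\lambda\varsigma^{-1}e^{-\varsigma^2k/20}e^{x^2/16}\qquad(x\in\mathbb R).$$

**Lemma S3 (Positive comparator).** *Assume Condition S1, and let $\bar f$ be the pooled null shifted by $c\in\mathscr C$. Then $\bar f(x)\le C_Ue^{cx}\phi(x)$. For even $k$ and $C_U\le L\le k$, there is a density $f^\circ=\phi R^\circ$ with $\deg R^\circ\le k$ and $R^\circ\ge e^{-L}$ such that*
$$\int(R^\circ)^2\phi+\int x^2f^\circ\le C_U,\qquad\|f^\circ-\bar f\|_1+\mathrm{KL}(\bar f\|f^\circ)\le C_ULe^{-\sigma_*^2L/20}.$$

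**Lemma S4 (Empirical center).** *Under Conditions S1–S3, conditionally on $U$,*
$$\|\mathbb F_0-\bar F\|_\infty+\|P_n-\mathcal C_b\bar f\|_K=O_{\mathbb P}(n^{-\rho_{\rm dep}/3}+n^{-\zeta}),\qquad\bar F(b)\xrightarrow{\ \mathbb P\ }q/\pi_0 .$$
*With high probability, $b$ and $v=\mathcal C_b\bar f$ satisfy the hypotheses of Theorem 1 on every shifted scale, with a constant $B=B(U)$.*

**Lemma S5 (Simulation event).** *Under (1), the following hold with probability at least $1-n^{-2}$.*

*(a) For all $t$ and $m$, $\lambda_t\ge\eta/2$ and $\|\widehat\mu_{t,m}-\mu_t\|_K=O(\varepsilon)$. Every block $(a_i,a_{i+1}]$ has $g$-mass $(1-\eta)\{1+O(\varepsilon)\}/T$.*

*(b) At an interior stage $t$, for all $p,f\in\mathcal F$, we have $D_t(p,f)\lesssim1$ and $\Delta_t(f)\lesssim t/T$. If also $t<T$, then*
$$1/T\lesssim a_t-a_{t-1}\lesssim1/T,\qquad D_{t+1}(p,f)-D_t(p,f)\lesssim1/T .$$

The last two lemmas hold pathwise on this event.

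**Lemma S6 (One stage).** *For an interior stage $t$ and $p\in\mathcal F$, put*
$$d_t(p)=|s_t-s_p|+\sup_{[b,\,a_{t-1}+k^{-2}]}|h_t-h_p| .$$
*Then*
$$r(f_t)-r(p)+s_p\{\Delta_t(f_t)-\Delta_t(p)\}+\frac{t-1}{AT}d_t(p)^2\le D_t(p,f_{t-1})-D_t(p,f_t)+A\sqrt\varepsilon .$$

**Lemma S7 (Initial phase).** *There is $t_0\in[T\varepsilon^{1/3},T)$ such that $\Delta^\circ:=\min_{f\in\mathcal F}\Delta_{t_0}(f)\le1/2$ and*
$$r(f_{t_0})+\Delta_{t_0}(f_{t_0})-\Delta^\circ\lesssim\sqrt\varepsilon .$$

## S8 Proof of Lemmas S1–S7

### S8.1 Proof of Lemma S1

(a) A nonnegative polynomial can be written as $R=Q_1^2+Q_2^2$ with real $Q_i$ of degree at most $k/2$. Here $\int(Q_1^2+Q_2^2)\phi=1$. For $z=x+iy$ and $0<\varrho<1$, Cauchy–Schwarz and Mehler's formula give
$$|R(z)|\le\varrho^{-k/2}\sum_{j\ge0}\varrho^j|\psi_j(z)|^2=\frac{\varrho^{-k/2}}{\sqrt{1-\varrho^2}}\exp\Big(\frac{\varrho x^2}{1+\varrho}+\frac{\varrho y^2}{1-\varrho}\Big).$$
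Taking $\varrho=1/4$ gives $\int R^2\phi\le\frac{16}{15}\sqrt5\cdot4^k\le3\cdot4^k$.

Next take $\varrho=1-\theta$ with $\theta=\max\{1/k,|y|/\sqrt k\}\le1/2$. This gives
$$|f(z)|\le\sqrt k\,e^{k\theta+y^2/\theta}\le\sqrt k\,e^{1+2\sqrt k|y|}.$$
Cauchy's estimate on discs of radius $k^{-1/2}$ bounds $f'$.

(b) Map $[x_1,x_2]$ affinely to $[-1,1]$. The longer interval is mapped into $[-1,1+2k^{-2}]$. The Legendre polynomial of degree $j$ is bounded in absolute value by one on $[-1,1]$, and by $e^{j\operatorname{arcosh}y}$ for $y\ge1$. For $j\le k$ it is thus at most $e^2$ on the longer interval. Expand $P$ in this basis and apply Cauchy–Schwarz, using $\sum_{j\le k}(2j+1)=(k+1)^2$.

(c) Put $G=f-\vartheta p$, where $\vartheta\le B$. We have $\int_{-\infty}^b|G|\le\epsilon$. Hence, for $x\le b$,
$$G(x)^2=2\int_{-\infty}^xGG'\le CBk\epsilon .$$
Consider $G(b-W+W(z+z^{-1})/2)$ on the annulus $1\le|z|\le(2+\sqrt3)^2$. The inner circle maps onto $[b-2W,b]$. On the image of the outer circle, the imaginary part is at most $7W$ in absolute value, so (a) gives $|G|\le CB\sqrt ke^{14\sqrt kW}$ there.

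By Hadamard's three-circles theorem, the maximum on $|z|=2+\sqrt3$ is at most the geometric mean of these two bounds, hence at most $CB\sqrt k\,\epsilon^{1/4}e^{7\sqrt kW}$. This circle maps to an ellipse enclosing $[b,b+W]$, so the same bound holds on that interval. Integrate, and use $\sqrt kW\le e^{\sqrt kW}$. ∎

### S8.2 Proof of Lemma S2

Let $\varrho=(1+\varsigma^2/4)^{-1/2}$ and $\tilde h(y)=h(2y/\varrho)$. The Hermite coefficients $\beta_j$ of $\tilde h$ satisfy $\sum\beta_j^2\le C_\lambda$. By Mehler's formula,
$$G(2y)=\mathbb E\,\tilde h\big(\varrho y+\sqrt{1-\varrho^2}\,Z\big)=\sum_j\varrho^j\beta_j\psi_j(y).$$
Truncate the series at $j=k/2$. Cramér's inequality $|\psi_j(y)|\le1.09e^{y^2/4}$ and Cauchy–Schwarz bound the remainder by $C_\lambda\varrho^{k/2}(1-\varrho^2)^{-1/2}e^{y^2/4}$. Now use $\varrho^{k/2}\le e^{-\varsigma^2k/20}$ and $1-\varrho^2\ge\varsigma^2/5$, and put $y=x/2$. ∎

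### S8.3 Proof of Lemma S3

Write $\bar f/\phi=n_0^{-1}\sum_iG_i^2$, where $\phi G_i^2$ is the $i$th Gaussian component.

First let $c=0$. If $\sigma_i=1$, then $G_i=1$. Otherwise, completing the square and using $(\ell_i^{\mathsf T}U)^2\le(1-\sigma_i^2)\|U\|^2$ gives, for some $x_i$,
$$G_i(x)=K_ie^{-(x-x_i)^2/(2\nu_i)},\qquad\nu_i=\frac{2\sigma_i^2}{1-\sigma_i^2}\ge2\sigma_*^2,\qquad K_i^2\le\sigma_*^{-1}e^{\|U\|^2/2}.$$
So $G_i(x)=\mathbb E\,h(x+\sigma_*Z)$, where $h$ is a Gaussian function of height at most $\sqrt2K_i$.

A shift by $c$ translates $G_i$ and multiplies it by $e^{cx/2-c^2/4}$. This proves $\bar f\le C_Ue^{cx}\phi$. The representation survives the shift, because
$$e^{\lambda x}\,\mathbb E\,h(x+\sigma_*Z)=\mathbb E\,h^\lambda(x+\sigma_*Z),\qquad h^\lambda(y)=e^{\lambda y-\lambda^2\sigma_*^2/2}h(y-\lambda\sigma_*^2).$$

Lemma S2 thus gives polynomials $Q_i$ with $|Q_i-G_i|\le C_Ue^{-\sigma_*^2k/20}e^{x^2/16}$. Their mean square $P=n_0^{-1}\sum Q_i^2$ satisfies $|P-\bar f/\phi|\le C_Ue^{-\sigma_*^2k/20}e^{x^2/8}$. Set
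$$R^\circ=(1-e^{-L})\frac P{\int P\phi}+e^{-L}.$$
For large $L$ we obtain $|f^\circ-\bar f|\le C_Ue^{-\sigma_*^2L/20}e^{x^2/8}\phi$. This proves all the claims except the KL bound.

For that bound, use $\Psi(x)\le|x-1|\{1+\log_+(1/x)\}$ and $\bar f/f^\circ\le C_Ue^{L+cx}$. They give
$$\mathrm{KL}(\bar f\|f^\circ)=\int\bar f\,\Psi(f^\circ/\bar f)\le C_UL\int(1+|x|)\,|f^\circ-\bar f|\le C_ULe^{-\sigma_*^2L/20}.\qquad∎$$

### S8.4 Proof of Lemma S4

By Hermite expansion, indicators of two jointly Gaussian variables with correlation $\varrho$ have covariance at most $|\varrho|/4$. Hence
$$\operatorname{Var}\{\mathbb F_0(x)\mid U\}\le\|\Sigma_n\|_F/(4\sigma_*^2n_0)=O(n^{-\rho_{\rm dep}}).$$
Evaluate $\mathbb F_0$ at the $j/K$ quantiles of $\bar F$, with $K=\lceil n^{\rho_{\rm dep}/3}\rceil$. Monotonicity gives
$$\mathbb E\big[\|\mathbb F_0-\bar F\|_\infty\mid U\big]\le K^{-1}+\{K\cdot O(n^{-\rho_{\rm dep}})\}^{1/2}=O(n^{-\rho_{\rm dep}/3}).$$

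Let $E$ be $n\|\mathbb F_0-\bar F\|_\infty$ plus the number of nonnulls in the center. For $x\le b$, the number of center nulls not exceeding $x$ lies between $n_0\mathbb F_0(x-)$ and $n_0\mathbb F_0(x)$. Therefore
$$|NP_n((-\infty,x])-n_0\bar F(x)|\le E .$$
At $x=b$ this gives $\bar F(b)\to q/\pi_0$. Combining the bounds at $x$ and $b$ gives $\|P_n-\mathcal C_b\bar f\|_K\le2E/N$.

The components of $\bar f$ have means bounded by $\|U\|$ and standard deviations in $[\sigma_*,1]$. So $b$ is bounded with high probability, and $\bar f$ is bounded below on compact sets, uniformly in $n$. The first assertion of Lemma S3 bounds $\int v^2/\phi$. ∎

### S8.5 Proof of Lemma S5

(a) Let $Q_t$ be the CDF of $\mathcal T_{a_{t-1}}f_{t-1}$. Given the past, it maps each batch to $m_t\ge\eta\tau$ independent uniforms. Also $M_t=(1-\eta)\tau\{1+O(\varepsilon)\}/T$.

By the Dvoretzky–Kiefer–Wolfowitz and Chernoff inequalities, each batch has the following two properties with probability at least $1-n^{-4}$.

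- Its empirical CDF is within $O(\sqrt{\log n/n})=O(\varepsilon)$ of $Q_t$.
- If $t<T$, the value of $Q_t$ at its $(M_t+1)$st order statistic is within $O(\sqrt{\log n/(nT)})=O(\varepsilon/T)$ of $M_t/m_t$.

Take a union bound over the $TM\le n^2$ batches. The average $a_t$ lies between the smallest and largest of the order statistics being averaged. Hence $Q_t(a_t)=M_t/m_t+O(\varepsilon/T)$.

Compare $\lambda_t=\prod_{i<t}\{1-Q_i(a_i)\}$ with $m_t/\tau=\prod_{i<t}(1-M_i/m_i)$. This gives $\lambda_t=m_t/\tau+O(\varepsilon)\ge\eta/2$. The block $(a_{t-1},a_t]$ has mass $\lambda_tQ_t(a_t)$, which is of the stated size.

The values retained at stage $i$ lie in $(a_{i-1},a_i]$, and all later values exceed $a_i$. So at each $a_i$ with $i<t$, the CDFs of $\widehat G_{t,m}$ and $g_t$ equal $1-m_{i+1}/\tau$ and $1-\lambda_{i+1}$. Within a block both increase by $O(1/T)$. Above $a_{t-1}$ the first batch property applies. Thus $\|\widehat G_{t,m}-g_t\|_K=O(\varepsilon)$. Together with $\|P_n-v\|_K\le\varepsilon$, this proves (a).

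(b) The bounds on $D_t$ and $\Delta_t$ follow from (2)–(4) and $\mathrm{KL}(f\|p)\le\log\int f^2/p$. On $(b,a_{T-1}]\cap I$ we have $1\lesssim g\lesssim1$, so the block masses give the block lengths.

The KL chain rule gives
$$\mathrm{KL}(\mathcal T_{a_t}p\|\mathcal T_{a_t}f)\le\frac{S_p(a_{t-1})}{S_p(a_t)}\,\mathrm{KL}(\mathcal T_{a_{t-1}}p\|\mathcal T_{a_{t-1}}f).$$
The ratio exceeds one by $\lesssim1/T$, and $\lambda_{t+1}\le\lambda_t$. This proves the last bound. ∎

### S8.6 Proof of Lemma S6

**Optimality.** Put $a=a_{t-1}$. Differentiating the refit criterion at $f_{t,m}$ in the direction of $p$ gives $\int(p/f_{t,m})\,d\widehat\mu_{t,m}\le1$.

The smaller function $p/(f_{t,m}+\sqrt\varepsilon p)$ takes values in $(0,\varepsilon^{-1/2})$. Each of its superlevel sets is described by a polynomial inequality of degree at most $k$, and so consists of at most $k+1$ intervals. Integrating over the levels and using Lemma S5(a), its integral against $\mu_t$ is at most $1+O(k\sqrt\varepsilon)$.

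Put $\tilde f=f_t+\sqrt\varepsilon p$. Averaging over $m$ and using convexity of $1/x$ gives
$$\int\mu_t\,p/\tilde f\le1+O(k\sqrt\varepsilon).$$

**Change of measure.** Define a probability density $\pi$ and a ratio $X$ by
$$\pi=c_pv+(1-c_p)\big(g\mathbf 1_{(b,a]}+\lambda_t\mathcal T_ap\big),\qquad X=\frac{\mu_t}\pi\cdot\frac p{\tilde f}.$$
Since $X-1=\log X+\Psi(X)$, the last inequality implies
$$\int\pi\log X+\int\pi(\sqrt X-1)^2\le O(k\sqrt\varepsilon).\tag{9}$$

Let $\alpha_0=c_{t-1}/c_p$ and $\alpha_1=(1-c_{t-1})/(1-c_p)$. The ratio $\mu_t/\pi$ equals $\alpha_0$ on $(-\infty,b]$, $\alpha_1$ on $(b,a]$, and $\alpha_1\mathcal T_af_{t-1}/\mathcal T_ap$ on $(a,\infty)$. Integration over these three regions gives
$$\begin{aligned}\int\pi\log\frac{\mu_tp}{\pi f_t}={}&c_p\log\frac{c_{t-1}}{c_t}+(1-c_p)\log\frac{1-c_{t-1}}{1-c_t}+(1-c_p)\lambda_t\int\mathcal T_ap\,\log\frac{\mathcal T_af_{t-1}}{\mathcal T_af_t}\\&+c_p\{r(f_t)-r(p)\}+(1-c_p)\{\Delta_t(f_t)-\Delta_t(p)\}.\end{aligned}$$
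The first line on the right equals $c_p\{D_t(p,f_t)-D_t(p,f_{t-1})\}$.

Replacing $f_t$ by $\tilde f$ on the left lowers the integral by at most $\sqrt\varepsilon\int\pi p/f_t$, which is $\lesssim\sqrt\varepsilon$ by (2) and (3). After dividing (9) by $c_p$, it therefore remains to prove, for $t\ge2$, that
$$d_t(p)^2\lesssim\frac T{t-1}H,\qquad H:=\varepsilon+\int\pi(\sqrt X-1)^2.\tag{10}$$

**Proof of (10).** Write $p=\phi R_p$ and $f_t=\phi R_t$. On $[b-1,a]$ we have $\pi\gtrsim1$ and $X\lesssim1$. Hence $\int_{b-1}^a(X-1)^2\lesssim H$, which gives
$$\int_{b-1}^b(\alpha_0R_p-R_t)^2+\int_b^a(\alpha_1R_p-R_t)^2\lesssim H.\tag{11}$$

By Lemma S1(b), $(\alpha_0R_p-R_t)^2\lesssim H$ on $[b,b+k^{-2}]$. Compare this with the second integral in (11), on an interval of length $\min\{a-b,k^{-2}\}\gtrsim(t-1)/T$. Since $R_p\ge\delta$, we get
$$(\alpha_0-\alpha_1)^2\lesssim H':=\frac T{t-1}H .$$
The number one lies between $\alpha_0$ and $\alpha_1$, so $(\alpha_i-1)^2\lesssim H'$ for $i=0,1$. Substituting in (11) and applying Lemma S1(b) on $[b-1,a]$ gives
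$$\sup_{[b-1,\,a+k^{-2}]}(f_t-p)^2\lesssim H'.\tag{12}$$

On $(a,\infty)$ we have $\pi\ge\lambda_tp$ and $\tilde fX=\alpha_1S_p(a)\mathcal T_af_{t-1}$. Cauchy–Schwarz, (2) and (3) give
$$\Big(\alpha_1S_p(a)-\int_a^\infty\tilde f\Big)^2\le\int_a^\infty p(\sqrt X-1)^2\cdot\int_a^\infty\frac{2\tilde f(\tilde fX+\tilde f)}p\lesssim H .$$
Thus $\{S_{f_t}(a)-S_p(a)\}^2\lesssim H'$. By (12), the same bound holds for the survival functions at every point of $[b,a+k^{-2}]$. Together with (12) and (2), this bounds the differences of the hazards and of the odds $s$, and proves (10). ∎

### S8.7 Proof of Lemma S7

Put $\xi=\varepsilon^{1/3}$, $J_0=\lceil T\sqrt\varepsilon\rceil$ and $J=\lceil T\xi\rceil$. By (1) and Lemma S5(b), $2J+1<T$, all stages up to $2J+1$ are interior, and $a_{2J}-b\lesssim\xi$.

Let $\bar r_t$, $\bar s_t$ and $\bar u_t$ be the averages of $r(f_i)$, $s_i$ and $u_i$ over $0\le i<t$. Define $p_t\in\mathcal F$ by $u_{p_t}=\bar u_t$. Since $\int u_f=1+s_f$, we have $s_{p_t}=\bar s_t$. By convexity, $r(p_t)\le\bar r_t$.

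**Step 1: a rough bound.** Sum Lemma S6 with $p=p_*$, and use Lemma S5(b) and $r(f_0)\lesssim1$. This gives $\bar r_t\lesssim1/t+t/T+\sqrt\varepsilon$. Since $1/J_0\le\sqrt\varepsilon$,
$$\bar r_{J_0}\lesssim\sqrt\varepsilon,\qquad\bar r_t\lesssim\xi\quad(J_0\le t\le2J).\tag{13}$$

First-order optimality of $u_*$ gives $\int v\,u_f/u_*\le1$ for every $f\in\mathcal F$. With (2) and Lemma S1(b), this yields
$$r(f)\ge\int v\,\Psi(u_f/u_*)\gtrsim\int_{b-1}^b(u_f-u_*)^2\gtrsim\{u_f(b)-u_*(b)\}^2 .$$
Hence, for $J_0\le t\le2J$,
$$\frac1t\sum_{i<t}|u_i(b)-u_*(b)|\lesssim\sqrt\xi.\tag{14}$$

**Step 2: the running average nearly minimizes $\Delta_t$.** Let $J_0\le t\le2J$, and note that $h_i(b)=u_i(b)/s_i$. We make three changes in the sum (4).

- Evaluate each hazard at $b$, at a cost $\lesssim\xi^2$.
- Replace each block mass by $(1-\eta)/T$ and add the term $i=t-1$, at a cost $\lesssim\varepsilon$.
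- Replace $u_i(b)$ by $u_*(b)$, at a cost $\lesssim\xi^{3/2}=\sqrt\varepsilon$ by (14).

Therefore, uniformly over $f\in\mathcal F$,
$$|\Delta_t(f)-\Theta_t(h_f(b))|\lesssim\sqrt\varepsilon,\qquad\Theta_t(z):=\frac{1-\eta}T\sum_{i<t}\Psi\Big(\frac{zs_i}{u_*(b)}\Big).$$
The minimizer of $\Theta_t$ is $u_*(b)/\bar s_t$. By (14), $h_{p_t}(b)=\bar u_t(b)/\bar s_t$ is at distance $\lesssim\sqrt\xi$ from it. Between these two points, $|\Theta_t'|\lesssim\xi$. Consequently
$$\Delta_t(p_t)-\min_{\mathcal F}\Delta_t\lesssim\sqrt\varepsilon.\tag{15}$$

**Step 3: comparison with the running average.** Put $\bar D_t=D_t(p_t,f_{t-1})$ and $\Gamma_t=\Delta_t(f_t)-\min_{\mathcal F}\Delta_t\ge0$.

The density $p_{t+1}$ is a convex combination of $p_t$ and $f_t$. The same holds for their center probabilities and for their normalized tails. By convexity of KL, neither divergence in $D_{t+1}(\cdot,f_t)$ increases when $p_t$ is replaced by $p_{t+1}$. Their coefficients change by at most $|\bar s_{t+1}-\bar s_t|\lesssim1/t$. With Lemma S5(b), we get
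$$\bar D_{t+1}-D_t(p_t,f_t)\lesssim1/t\le\sqrt\varepsilon .$$
Lemma S6 with $p=p_t$, together with (15), now gives
$$r(f_t)-\bar r_t+\bar s_t\Gamma_t\le\bar D_t-\bar D_{t+1}+A_6\sqrt\varepsilon\qquad(J_0\le t\le2J).\tag{16}$$

Note that $r(f_t)-\bar r_t=(t+1)(\bar r_{t+1}-\bar r_t)$. Divide (16) by $t+1$ and sum from $J_0$ onward. The weights decrease and $\bar D_t\ge0$, so the potential terms total at most $\bar D_{J_0}/J_0\lesssim\sqrt\varepsilon$. By (13) and $\log T\le\Lambda$, we conclude that $\bar r_t\lesssim\sqrt\varepsilon$ for all $J_0\le t\le2J$.

Finally, average (16) itself over $J<t\le2J$. Some $t_0$ in this range satisfies $r(f_{t_0})+\bar s_{t_0}\Gamma_{t_0}\lesssim\sqrt\varepsilon$, and $\bar s_{t_0}\gtrsim1$. Also $\Delta^\circ\lesssim\xi$ by Lemma S5(b), so $\Delta^\circ\le1/2$ by (1). ∎
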